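# On the number of iterations needed for feasible solutions with guaranteed suboptimality in Gaussian quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual gradient method can be stopped early by testing whether its active set is optimal, or whether it yields a feasible $\epsilon$-suboptimal point. We determine how early this can happen for $\min\{\frac12\|y\|^2 : Ay=b,\ y\ge0\}$. Here $A$ is a $\lfloor\rho n/2\rfloor\times n$ matrix with independent $N(0,1/n)$ entries, $b$ is a fixed unit vector, $\epsilon=n^{-a}$, and $\rho\in(0,1)$ and $a>0$ are fixed. An iteration is one product with $A$ and one with $A^T$. The final linear solve on the active set is not counted.

In units of $\log n/\log(1/\rho)$ iterations, as $n\to\infty$, identifying the optimal active set costs $2$. Finding an active set whose equality constrained solution is feasible and $\epsilon$-suboptimal costs $\min\{2a/3,2\}$. Finding an $\epsilon$-accurate dual bound costs $a$. The lower bounds hold for all adaptive randomized methods, and a new method attains them within $O(\sqrt{\log n})$ iterations. On these problems, therefore, certifying suboptimality by the best dual iterate has no leading-order advantage over exact identification once $\epsilon\le n^{-2}$. Certifying by the multiplier of the active set moves this threshold to $n^{-3}$.

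## 1 Introduction

Primal-dual gradient methods for quadratic programming (QP) have cheap iterations, but their iterates are usually infeasible. The paper *On feasible solutions with guaranteed suboptimality for QP*, cited below as (FS), obtains feasible points by testing the active sets met during the iterations. Its proactive method, POASIM, stops when an active set passes the Karush-Kuhn-Tucker (KKT) test. Its suboptimal method, ASBSM, also stops when an active set yields a feasible point whose objective is within $\epsilon$ of the best dual value so far. ASBSM never needs more iterations than POASIM, and experiments on random minimum-norm problems show savings that fade as $\epsilon$ decreases. We ask how large the savings can be if the gradient iteration is replaced by the best possible one.

Finite identification of active constraints is classical (Burke and Moré, 1988). Explicit iteration bounds are known for proximal gradient (Nutini et al., 2019) and for several primal-dual methods, even under degeneracy (Díaz et al., 2026). These are upper bounds for particular methods, expressed through a margin of the solution. Lower bounds for all randomized matrix-vector methods are known for linear systems (Simchowitz, 2018; Braverman et al., 2020), and are now tight up to constant factors (Dereziński et al., 2026). On Wishart systems, the exact rates of conjugate gradients and of average-case optimal momentum methods are known (Deift and Trogdon, 2021; Pedregosa and Scieur, 2020). Celentano et al. (2020) give sharp bounds for statistical estimation with a constant number of iterations. We know of no earlier result that determines the leading constant for active set identification, exact or approximate, over all adaptive methods.

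The idea behind our result is the following. After $t$ iterations, the optimal multiplier can be known only to accuracy about $\sigma=\rho^{t/2}$. About $n\sigma$ constraints are then undecided, and misclassifying one costs about $\sigma^2/n$. So the dual gap is about $\sigma^2$, the best available active set loses about $\sigma^3$, and exact identification requires $\sigma\approx1/n$.

We make three contributions, all for the Gaussian problems of Section 2. First, we prove the corresponding lower bounds for every method. Second, we attain them with a method that resamples the unexplored part of $A$ to select an exactly feasible active set. Third, we deduce that for $n^{-2}\le\epsilon=n^{-a}$, a change of certificate saves one third of the iterations required by the best implementation of the stopping rules of ASBSM. No rule that returns the equality constrained solution saves more at leading order.

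Section 2 states the problem and the main theorem. Section 3 proves the lower bounds, and Section 4 presents the matching method. Section 5 applies the results to POASIM and ASBSM, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\ell=\log n$ and $\Lambda=\log(1/\rho)$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $u_+$ is the positive part of $u$. For $S\subset[n]$, $A_S$ consists of the columns in $S$. The symbol $P_S$ denotes orthogonal projection onto a set of coordinates or a subspace. Positive constants $c,C$ depend only on $\rho$ and $a$ and may change between occurrences. Throughout, $n$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell^2}$.

## 2 Problem Statement and Fundamentals

### 2.1 Problem Statement

Consider the QP
$$J^*=\min_y\ J(y)=\tfrac12\|y\|^2\quad\text{s.t.}\quad Ay=b,\quad y\ge0. \tag{1}$$
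Let $y^*$ be its optimizer and $F=\{i:y_i^*>0\}$. After maximizing over the multipliers of $y\ge0$, the dual function is
$$g(\theta)=b^T\theta-\tfrac12\|(A^T\theta)_+\|^2 .$$

**Assumption 2.1.** The numbers $\rho\in(0,1)$ and $a>0$ are fixed, $m=\lfloor\rho n/2\rfloor$ and $\epsilon=n^{-a}$. The matrix $A\in\mathbb R^{m\times n}$ has independent $N(0,1/n)$ entries, and $b$ is a deterministic unit vector.

We describe an active set by its complement $S$, the *free set*. Imposing $y_i=0$ outside $S$ and dropping the other inequalities gives an equality constrained QP. Almost surely it is infeasible when $|S|<m$. When $|S|\ge m$, its multiplier $\theta^S$ and optimizer $y^S$ are given by
$$M_S=A_SA_S^T,\qquad \theta^S=M_S^{-1}b,\qquad u^S=A^T\theta^S,\qquad y^S=P_Su^S. \tag{2}$$

**Definition 1 ($\epsilon$ free set).** A set $S$ with $|S|\ge m$ is an $\epsilon$ free set if $y^S\ge0$ and $J(y^S)-J^*\le\epsilon$.

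### 2.2 Matrix-Vector Methods

**Definition 2 (method).** A method with $t$ iterations is a randomized algorithm that knows $n,\rho,a,b$ and accesses $A$ through at most $t$ products $Av$ and at most $t$ products $A^Tw$. The vectors and the order of the products may be chosen adaptively. Other computation is unrestricted.

As in (FS), solving (2) for the final set is separate from the iteration count. We study three tasks, each with an exponent $\gamma$.

| Task | Required output | $\gamma$ |
|---|---|---|
| (T1) | the optimal free set $F$ | $2$ |
| (T2) | an $\epsilon$ free set | $\min\{2a/3,\,2\}$ |
| (T3) | a point $\theta$ with $J^*-g(\theta)\le\epsilon$ | $a$ |

**Theorem 1.** Under Assumption 2.1, problem (1) is feasible w.o.p., and there is a constant $K=K(\rho,a)$ such that the following hold for each task.

(i) Every method with at most $\gamma\ell/\Lambda-K\sqrt\ell$ iterations fails w.o.p. This remains true if it outputs polynomially many candidates, of which only one has to be correct.

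(ii) Some method with at most $\gamma\ell/\Lambda+K\log\ell$ iterations succeeds with probability tending to one. Besides the products, it uses $o(n^2)$ real arithmetic operations and Gaussian samples. For (T2), its output also satisfies $J(y^S)-g(\theta^S)\le\epsilon$.

We use three standard facts about Gaussian matrices.

**(G1)** For $k\ge m$, the singular values of an $m\times k$ matrix with independent $N(0,1/n)$ entries are all within $\sqrt{m/n}+x$ of $\sqrt{k/n}$, except with probability $2e^{-nx^2/2}$ (Davidson and Szarek, 2001).

**(G2)** An $L$-Lipschitz function of independent $N(0,1/n)$ variables is within $x$ of its mean, except with probability $2e^{-nx^2/(2L^2)}$.

**(G3)** Let $V$ and $W$ be the spans of the vectors multiplied so far by $A$ and $A^T$. Let the *history* consist of the answers and the internal randomness used so far. Given the history, $A$ is distributed as a known matrix plus $P_{W^\perp}GP_{V^\perp}$, where $G$ is an independent copy of $A$. This is the conditioning technique of Bolthausen (2014). It follows by induction, since each product is a linear observation determined by the preceding history.

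### 2.3 KKT Structure of the Random Problem

Almost surely, no $u^S$ has a zero entry. For $i\notin S$ this follows from independence. For $i\in S$, the entries are rational functions of $A$ that are permuted by column permutations and do not all vanish.

The KKT conditions read $y^*=(A^T\theta^*)_+$ and $Ay^*=b$. Hence, almost surely, (1) is feasible with $F=S$ exactly when $u^S$ is positive on $S$ and negative outside $S$. We write $\theta^*=\theta^F$ and $u^*=u^F$. An index $i$ is called *$\tau$-small* if $|u_i^*|\le\tau/\sqrt n$.

**Lemma 1.** There are constants $\mu,\delta,c_0,C_0>0$ such that w.o.p. problem (1) is feasible, $u^*$ has the above sign pattern, and:

- **(R1)** $\|A\|\le2$ and $\big||F|-n/2\big|\le n^{2/3}$.
- **(R2)** $M_S\succeq\mu I$ whenever $|F\setminus S|\le\delta n$.
- **(R3)** If $S\subset F$ and $|F\setminus S|\le n/\ell^3$, the spectrum of $M_S$ lies in $[\frac12(1-\sqrt\rho)^2-C_0/\ell,\ \frac12(1+\sqrt\rho)^2+C_0/\ell]$.
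- **(R4)** For every $\tau\in[\ell^2/n,1]$, at most $C_0n\tau$ indices are $\tau$-small, and at least $c_0n\tau$ indices outside $F$ are $\tau$-small.

Moreover, for each $\tau>0$, the probability that some index is $\tau$-small is at most $Cn\tau+o(1)$.

*Proof.* We use sign symmetry, as in Wendel (1962). Changing the sign of column $i$ preserves every $M_S$ and $\theta^S$, and changes only the sign of the $i$-th entry of $u^S$. So for each $S$ with $|S|\ge m$, exactly one of the $2^n$ column signings has $F=S$.

The feasible instances can therefore be generated as follows. Draw a Gaussian matrix $G$ and an independent uniform subset $F\subset[n]$. If $|F|\ge m$, apply the signing that makes $F$ optimal. Properties (R1)–(R4) are unaffected by the signing, so we verify them for $G$ and an independent $F$.

Property (R1) follows from (G1) and the Chernoff bound, and it implies $|F|\ge m$. For (R2), it suffices to treat $S\subset F$. There are at most $e^{n\delta\log(e/\delta)}$ such sets, so (G1) with $x=(1-\sqrt\rho)/4$ applies to all of them when $\delta$ is small. For (R3), there are $e^{O(n\ell^{-3}\log\ell)}$ sets, and we take $x=1/\ell$.

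For (R4), the vector $G_F^T\theta^F$ is rotation invariant, and $G_{F^c}$ is independent of $\theta^F$. Thus, for a standard Gaussian $z\in\mathbb R^n$,
$$G_F^T\theta^F=(b^TM_F^{-1}b)^{1/2}\frac{z_F}{\|z_F\|},\qquad G_{F^c}^T\theta^F=\|\theta^F\|\frac{z_{F^c}}{\sqrt n}.$$
Since $\mu I\preceq M_F\preceq4I$, w.o.p. $c|z_i|\le\sqrt n|u_i^*|\le C|z_i|$ for all $i$. Chernoff bounds at dyadic values of $\tau$, with monotonicity in $\tau$, give (R4). A union bound over $i$ gives the last assertion. ∎

We call a matrix *regular* if it has the properties that hold w.o.p. in Lemma 1. Define
$$\omega(I)=\sum_{i\in I}(u_i^*)^2,\qquad E(S)=\omega(S\triangle F),\qquad g_S(\theta)=b^T\theta-\tfrac12\|P_S(A^T\theta)_+\|^2 .$$
The quantity $E(S)$ weighs the constraints misclassified by $S$. The function $g_S$ is the dual function of (1) with the added constraints $y_i=0$ for $i\notin S$.

Taking $\tau$ to be a small constant in (R4) gives a constant $e_0>0$ such that
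$$\omega(I)\le e_0\quad\Longrightarrow\quad|I|\le\delta n. \tag{3}$$
Indeed, at most $\delta n/2$ indices are $\tau$-small, and every other index contributes at least $\tau^2/n$. Let $\mathcal B$ be the ball of radius $\sqrt{e_0/8}$ around $\theta^*$.

**Lemma 2.** There is a constant $e_1>0$ such that every regular $A$ has the following properties.

(a) If $\omega(F\setminus S)\le e_1$, then $g_S$ is $\mu$-strongly concave on $\mathcal B$. It has a unique global maximizer $\bar\theta^S$, which lies in $\mathcal B$ and satisfies $\|\bar\theta^S-\theta^*\|\le2\sqrt{\omega(F\setminus S)}/\mu$.

(b) With $d=\|\theta-\theta^*\|$, we have $c\min\{d,d^2\}\le J^*-g(\theta)\le2d^2$.

(c) If $E(S)\le e_0$, then $\|\theta^S-\theta^*\|^2\le CE(S)$. If also $y^S\ge0$, then $J(y^S)-g(\theta^S)\le CE(S)$.

(d) Every $\epsilon$ free set satisfies $E(S)\le C\epsilon$.

*Proof.* (a) Take $e_1\le e_0/2$. For $\theta\in\mathcal B$, the set $I=\{i\in F:(A^T\theta)_i\le0\}$ has $\omega(I)\le4\|\theta-\theta^*\|^2\le e_0/2$. By (3), the set $\{i\in S:(A^T\theta)_i>0\}$ omits at most $\delta n$ elements of $F$. Since $g_S$ is continuously differentiable and piecewise quadratic, (R2) gives strong concavity. Also $\nabla g_S(\theta^*)=AP_{F\setminus S}u^*$. Hence the maximizer over $\mathcal B$ obeys the stated bound. For small $e_1$ it is interior, so it is the unique global maximizer.

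(b) The gradient of $g$ is $4$-Lipschitz, which gives the upper bound. The lower bound follows on $\mathcal B$ from (a) with $S=[n]$, and outside $\mathcal B$ from concavity.

(c) We have $M_S(\theta^S-\theta^*)=A(P_F-P_S)u^*$, and $M_S\succeq\mu I$ by (3). This gives the first bound. If $y^S\ge0$, the identity $b^T\theta^S=\|y^S\|^2$ gives
$$J(y^S)-g(\theta^S)=\tfrac12\sum_{i\notin S}(u_i^S)_+^2\le\|u^S-u^*\|^2+\omega(F\setminus S)\le CE(S).$$

(d) Feasibility and strong convexity give $\|y^S-y^*\|^2\le2\epsilon$. Hence $\omega(F\setminus S)\le2\epsilon$ and $M_{F\cap S}\succeq\mu I$. The coordinates in $F\cap S$ then give $\mu\|\theta^S-\theta^*\|^2\le2\epsilon$. For $i\in S\setminus F$ we have $u_i^S\ge0>u_i^*$, so $\omega(S\setminus F)\le\|u^S-u^*\|^2\le8\epsilon/\mu$. ∎

## 3 Lower Bounds for Active Set Identification

In this section we fix a method with $t\le(a+3)\ell/\Lambda$ iterations.

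### 3.1 Distance to the Optimal Multiplier

The multiplier $\theta^*$ solves a linear system whose matrix depends on the unknown set $F$. For each fixed set we prove a bound whose failure probability is small enough for a union bound over all sets. The recursion below is related to the Wishart decomposition of Braverman et al. (2020) and to the bidiagonalization used by Deift and Trogdon (2021).

**Proposition 1.** There is a constant $C_1>0$ such that, w.o.p., the final span $W$ satisfies
$$\operatorname{dist}(\theta^*,W)\ge\sigma_t:=\rho^{t/2}e^{-C_1\sqrt\ell}.$$

*Proof.* Fix $S$ with $\big||S|-n/2\big|\le n^{2/3}$. Condition on the internal randomness and on $A_{S^c}$. Every product is then effectively a product with $B=A_S$ or with $B^T$. For the analysis, we reveal one extra product with $B$ after each product with $B^T$, so that the span $V\subset\mathbb R^S$ of vectors multiplied by $B$ contains $B^TW$. Define
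$$\mathcal R=(b+BV)\cap W^\perp,\qquad r_S=\min_{x\in\mathcal R}\|x\|.$$
Initially $r_S=1$, and $\mathcal R$ always spans at most $2t+1$ dimensions. We will use the following inequality, valid for a subspace $U$, $x\in U$ and $s=\|P_U\xi\|/\|\xi\|$:
$$\|x+\alpha\xi\|^2\ge(1-s)\big(\|x\|^2+\alpha^2\|\xi\|^2\big). \tag{4}$$

*A product $Bv$.* We may assume that $v$ is a unit vector orthogonal to $V$. By (G3) and $B^TW\subset V$, the vector $\xi=Bv$ is an isotropic Gaussian in $W^\perp$. The set $\mathcal R$ becomes $\mathcal R+\mathbb R\xi$. By (4) with $U=\operatorname{span}\mathcal R$, the value $r_S^2$ is multiplied by at least $e^{-X}$, where $X=-\log(1-s)$.

*A product $B^Tw$.* We may assume that $w$ is a unit vector orthogonal to $W$. Write $P_{V^\perp}B^Tw=\chi v$ with $\chi>0$ and $\|v\|=1$, and reveal $Bv=\chi w+\xi$. By (G3), $n\chi^2$ is chi-square with $|S|-\dim V$ degrees of freedom, and $\sqrt n\,\xi$ is an independent standard Gaussian in $(W+\mathbb Rw)^\perp$. The set $\mathcal R$ becomes
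$$\Big\{P_{w^\perp}x-\frac{w^Tx}{\chi}\,\xi\ :\ x\in\mathcal R\Big\}.$$
By (4) with $U=\operatorname{span}P_{w^\perp}\mathcal R$, the value $r_S^2$ is multiplied by at least $(1-s)\min\{1,\|\xi\|^2/\chi^2\}\ge\rho e^{-X}$, where
$$X=-\log(1-s)+\Big(\log\frac{\rho\chi^2}{\|\xi\|^2}\Big)_+ .$$

*The accumulated loss.* In both cases, conditionally on the past,
$$\mathbb P(X>x)\le Ce^{-cn\min\{x,x^2\}}\qquad\text{for }x\ge n^{-1/4}. \tag{5}$$
To see this, recall that a chi-square variable $Q_d$ with $d$ degrees of freedom satisfies $\mathbb P(|\log(Q_d/d)|>x)\le2e^{-cd\min\{x,x^2\}}$. This handles $\rho\chi^2/\|\xi\|^2$, because $\rho\,\mathbb E\chi^2/\mathbb E\|\xi\|^2=1+O(n^{-1/3})$. Next suppose that $-\log(1-s)>x$. If $x\le1$, then $s>x/2$, which has probability at most $Ce^{-cnx^2}$ because $\dim U=O(\ell)$. If $x>1$, then $\|P_{U^\perp}\xi\|^2/\|\xi\|^2\le2e^{-x}\le e^{-x/4}$, and the chi-square bound applies to the numerator and denominator.

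Put $\lambda=n/\sqrt\ell$. Integrating (5) gives $\mathbb E[e^{\lambda X}\mid\text{past}]\le e^{Cn/\ell}$. There are at most $2t=O(\ell)$ steps, so for a large constant $C'$,
$$\mathbb P\Big(\sum X>C'\sqrt\ell\Big)\le e^{Cn-C'n}\le4^{-n}.$$
Thus, except with probability $2^{-n}$, we have $r_S^2\ge\rho^te^{-C'\sqrt\ell}$ for all the sets $S$ considered. If $A$ is regular, these include $F$.

Finally, let $\theta_W$ minimize $\|M_F^{1/2}(\theta-\theta^*)\|$ over $\theta\in W$. The residual $b-M_F\theta_W$ is orthogonal to $W$, so it belongs to the set $\mathcal R$ for $S=F$. Hence
$$r_F\le\|M_F(\theta^*-\theta_W)\|\le2\|M_F^{1/2}(\theta^*-\theta_W)\|\le4\operatorname{dist}(\theta^*,W).\qquad∎$$

### 3.2 Misclassified Constraints

An inaccurate multiplier does not by itself exclude a correct active set. We now show that the unexplored part of $A$ forces classification errors.

**Proposition 2.** Suppose that $\sigma_t\ge2\ell^6/n$. Then w.o.p. the set $S$ output by the method satisfies $E(S)\ge c(\sigma_t/\ell)^3$.

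*Proof.* We may assume that $|S|\ge m$, since otherwise (R2) and (3) give $E(S)>e_0$. Condition on the history and on $A_S$. This fixes $\theta^S$, $\sigma=\operatorname{dist}(\theta^S,W)$ and $\tau=\sigma/\ell$.

Revealing $A_S$ amounts to further products with $A$. So (G3) gives, on an enlarged probability space,
$$\sqrt n\,u^S_{S^c}=\nu+\sigma(I-Q)z .$$
Here $\nu$ is fixed, $Q$ is a fixed orthogonal projection of rank at most $t$, and $z$ is standard Gaussian. Put $x=\nu+\sigma z$. Its coordinates are independent, and w.o.p.
$$\|x-\sqrt n\,u^S_{S^c}\|\le\sigma\ell. \tag{6}$$

Suppose that $\sigma>0$. If $|\nu_i|\le\sigma\ell$, shifting a point of $[-2\tau,2\tau]$ by $4\tau$ lowers the log-density of $x_i$ by at most $4+16/\ell^2\le5$. If $|\nu_i|>\sigma\ell$, then $\mathbb P(|x_i|\le2\tau)\le1/n$. In either case,
$$\mathbb P(|x_i|\le2\tau)\le e^5\,\mathbb P(x_i\ge2\tau)+1/n.$$
Let $n_0$ and $n_+$ count the indices $i\notin S$ with $|x_i|\le2\tau$ and with $x_i\ge2\tau$, respectively. Chernoff bounds give, w.o.p.,
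$$n_0\le C(n_++\ell^2). \tag{7}$$

Now remove the conditioning. Work on the event that $A$ is regular, the bound of Proposition 1 holds, (6) holds, and (7) holds if $\sigma>0$. Write $E=E(S)$. We may assume that $E\le\sigma_t^3$. Since $\sigma_t\to0$, Lemma 2(c) gives $\sigma_t/2\le\sigma\le C$. In particular, $\ell^5/n\le\tau\le1$.

Call $i\notin S$ *exceptional* if $|x_i-\sqrt n\,u_i^*|>\tau$. By (6) and Lemma 2(c), at most $2\ell^4+CnE/\tau^2$ indices are exceptional. A nonexceptional index counted by $n_+$ has $\sqrt n\,u_i^*\ge\tau$. It therefore lies in $F\setminus S$ and contributes at least $\tau^2/n$ to $E$. Hence
$$n_+\le2\ell^4+CnE/\tau^2 .$$

Put $\kappa=c_0/(2C_0)$. By (R4), at least $c_0n\tau/2$ indices outside $F$ are $\tau$-small but not $\kappa\tau$-small. At most $nE/(\kappa\tau)^2$ of them lie in $S$. Each of the others is exceptional or is counted by $n_0$. Combining these counts with (7),
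$$c_0n\tau/2\le C(\ell^4+nE/\tau^2).$$
Since $n\tau\ge\ell^5$, we obtain $E\ge c\tau^3\ge c(\sigma_t/\ell)^3$. ∎

*Proof of Theorem 1(i).* Let $t=\lfloor\gamma\ell/\Lambda-K\sqrt\ell\rfloor$. For large $K$,
$$\sigma_t\ge\sigma_{t+1}\ge n^{-\gamma/2}e^{\sqrt\ell}.$$
For (T1) and (T2) we have $\gamma\le2$, so Proposition 2 gives $E(S)\ge c\,n^{-3\gamma/2}e^{3\sqrt\ell}/\ell^3$. This is positive, so $S\ne F$. For (T2) we also have $3\gamma/2\le a$, so $E(S)/\epsilon\to\infty$. By Lemma 2(d), $S$ is not an $\epsilon$ free set.

For (T3), one more product places the output $\theta$ in $W$. Proposition 1 and Lemma 2(b) then give $J^*-g(\theta)\ge c\sigma_{t+1}^2>\epsilon$.

The probability bounds are uniform over methods, so a union bound handles polynomially many candidates. ∎

## 4 Resampling Based Active Set Method

A Euclidean error $\eta$ in the multiplier bounds each coordinate error in $u^*$ only by $2\eta$. To match Section 3, we need coordinate errors of about $\eta/\sqrt n$. We obtain them by solving the problem for a simulated matrix that agrees with all products made so far.

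### 4.1 Transforming Euclidean Accuracy Into Entrywise Accuracy

Suppose that a method holds a point $\hat\theta$ and has computed $\hat u=A^T\hat\theta$ and $A\hat u_+$. Let $\mathcal L$ be the affine space of matrices consistent with its products. Fix a deterministic $\eta\le\ell^{-8}$ and put $\zeta=\eta\ell$.

Call $B\in\mathcal L$ *admissible* if it is regular and $\|\theta^*(B)-\hat\theta\|\le\eta$. Let $\mathcal G_S$ be the set of admissible $B$ with $\omega(F\setminus S)\le\mu^2\eta^2/4$, where $\omega$ and $F$ refer to $B$. By Lemma 2(a), every $B\in\mathcal G_S$ satisfies $\|\bar\theta^S-\theta^*\|\le\eta$. Define
$$\bar u^S(B)=B^T\bar\theta^S,\qquad \bar y^S(B)=P_S(\bar u^S)_+ .$$
Stationarity of $g_S$ gives $B\bar y^S=b$ and $J(\bar y^S)=\max g_S$.

**Lemma 3.** The map $B\mapsto\bar u^S(B)$ is $C\eta$-Lipschitz on $\mathcal G_S$ for the Frobenius norm.

*Proof.* Take $B_1,B_2\in\mathcal G_S$, and write $\theta_j,u_j,y_j$ for $\bar\theta^S,\bar u^S,\bar y^S$ at $B_j$. The definitions give
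$$\|\theta_j-\hat\theta\|\le2\eta,\qquad\|u_j-\hat u\|\le4\eta,\qquad\|y_j-\hat u_+\|\le C\eta .$$
The difference $\Delta=B_2-B_1$ satisfies $\Delta^T\hat\theta=0$ and $\Delta\hat u_+=0$. Therefore
$$\|\Delta^T\theta_2\|+\|\Delta y_2\|\le C\eta\|\Delta\|. \tag{8}$$

Write $y_2-y_1=D(u_2-u_1)$, where $D$ is diagonal with entries in $[0,1]$, and $D_{ii}=1$ whenever $i\in S$ and $u_{1,i},u_{2,i}>0$. Both $u_1$ and $u_2$ are within $6\eta$ of $u^*(B_1)$. So the indices of $F(B_1)$ with $D_{ii}\ne1$ have weight $\omega\le C\eta^2$. By (3) and (R2), $B_1DB_1^T\succeq\mu I$.

From $u_2-u_1=B_1^T(\theta_2-\theta_1)+\Delta^T\theta_2$ and $B_1(y_2-y_1)=-\Delta y_2$, we get
$$B_1DB_1^T(\theta_2-\theta_1)=-\Delta y_2-B_1D\Delta^T\theta_2 .$$
By (8), both $\|\theta_2-\theta_1\|$ and $\|u_2-u_1\|$ are at most $C\eta\|\Delta\|$. ∎

### 4.2 Selection of a Feasible Active Set

The following procedure makes no products with $A$.

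**Algorithm 1** Selection by resampling

1. Initialize $S=[n]$.
2. Draw a fresh matrix $B$ from the conditional law of $A$ in (G3).
3. Starting at $\hat\theta$, take $\lceil C\ell\rceil$ gradient ascent steps of size $1/4$ on the function $g_S$ of $B$. Let $\theta$ be the result, and put $\tilde u=B^T\theta$.
4. Let $T=\{i\in S:\tilde u_i\le\zeta/\sqrt n\}$. If $T=\emptyset$, return $S$. Otherwise replace $S$ by $S\setminus T$ and go to Step 2.

If $B\in\mathcal G_S$, the iterates of Step 3 stay in $\mathcal B$ and contract towards $\bar\theta^S$ by the factor $1-\mu/4$. We choose the constant in Step 3 so that
$$\|\tilde u-\bar u^S(B)\|\le\zeta/(2\sqrt n). \tag{9}$$

**Proposition 3.** Suppose that $A$ is admissible except with probability $p$. Then, except with probability $(n+2)p+Ce^{-c\ell^2}$, the matrix $A$ is admissible and Algorithm 1 returns a set $S\subset F$ with
$$y^S\ge0,\qquad|F\setminus S|\le C(n\zeta+\ell^2),\qquad E(S)\le C\zeta^2(\zeta+\ell^2/n). \tag{10}$$
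On the same event it uses at most $|F\setminus S|+2$ rounds, and $S=F$ if no index is $C\zeta$-small.

*Proof.* Call a round with set $S$ *accurate* for a matrix $B$ if $B\in\mathcal G_S$ and $\|\tilde u-\bar u^S(B)\|_\infty\le\zeta/\sqrt n$.

*A deterministic claim.* Suppose that $B$ is admissible and that the first $j\ge1$ rounds are accurate for $B$. We claim that the resulting set $S'$ lies in $F(B)$, obeys the last two bounds of (10) for $B$, and satisfies $B\in\mathcal G_{S'}$. In proving this, all quantities refer to $B$.

In the first round $\bar u^{[n]}=u^*$, so every index outside $F$ is deleted. Thus $\bar y^S$ is supported in $F$ in every round.

Consider an accurate round that deletes $T$ from $S$. For $i\in T$ we have $\bar u_i^S\le2\zeta/\sqrt n$. Since $\|\bar u^S-u^*\|\le2\eta$, it follows that $\omega(F\setminus(S\setminus T))\le C\zeta^2\le e_1$. So Lemma 2(a) applies to $S\setminus T$, and strong concavity gives
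$$\begin{aligned}\max g_{S\setminus T}&\le g_{S\setminus T}(\bar\theta^S)+\frac{\|\nabla g_{S\setminus T}(\bar\theta^S)\|^2}{2\mu}\\&=\max g_S+\tfrac12\|P_T\bar y^S\|^2+\frac{\|BP_T\bar y^S\|^2}{2\mu}\ \le\ \max g_S+C|T\cap F|\frac{\zeta^2}{n}.\end{aligned}$$

Let $h=|F\setminus S'|$. The point $\bar y^{S'}=P_{S'}(B^T\bar\theta^{S'})_+$ is feasible for (1) and has objective $\max g_{S'}$. Summing over the rounds therefore gives
$$\omega(F\setminus S')\le\|\bar y^{S'}-y^*\|^2\le2(\max g_{S'}-J^*)\le C_2h\zeta^2/n,$$
with $C_2$ independent of $j$. At least half of the $h$ indices in $F\setminus S'$ are thus $\sqrt{2C_2}\,\zeta$-small. By (R4), $h\le C(n\zeta+\ell^2)$, and $h=0$ if no index is that small. Consequently,
$$E(S')\le C\zeta^2(\zeta+\ell^2/n)=C\eta^2(\eta\ell^3+\ell^4/n)=o(\eta^2). \tag{11}$$
In particular $B\in\mathcal G_{S'}$, which proves the claim.

*Accuracy of all rounds.* There are at most $n+1$ rounds. Let $B_0=A$, and let $B_j$ be the matrix reserved for round $j$. Given the history at the start of Algorithm 1, the matrices $B_0,\dots,B_{n+1}$ are independent and identically distributed. All are admissible except with probability $(n+2)p$.

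For each $S$, use Lemma 3 and McShane's extension theorem to extend each coordinate of $\bar u^S$ to a $C\eta$-Lipschitz function on $\mathcal L$. Call the resulting map $f^S$, and set $f^S=0$ if $\mathcal G_S$ is empty. Given the history, the set $S$ of round $j$ depends only on $B_1,\dots,B_{j-1}$. By (G2), (G3) and a union bound, w.o.p. every round $j$ satisfies
$$\|f^S(B_j)-f^S(B_k)\|_\infty\le\zeta/(2\sqrt n)\qquad\text{for }k=0\text{ and all }k>j. \tag{12}$$

Suppose inductively that the rounds before $j$ are accurate for $B_0,B_j,\dots,B_{n+1}$. All these matrices then lie in $\mathcal G_S$, by the claim if $j>1$ and by admissibility if $j=1$. On $\mathcal G_S$ we have $f^S=\bar u^S$. By (9) and (12), round $j$ is accurate for $B_0,B_{j+1},\dots,B_{n+1}$. Hence every round is accurate for $A$.

In the last round, accuracy gives $\bar u_i^S(A)>0$ for all $i\in S$. Therefore $M_S\bar\theta^S=b$ and $y^S=\bar y^S\ge0$. Every round other than the first and the last deletes an element of $F$, which bounds the number of rounds. ∎

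### 4.3 The Complete Method and Its Properties

The outer loop is an inexact active set Newton iteration, in the spirit of Hintermüller et al. (2002), with its sets supplied by Algorithm 1.

**Algorithm 2** Resampling based method with target $\eta_f\in[n^{-a-2},\ell^{-8}]$

1. Starting at $0$, take $\lceil C\log\ell\rceil$ gradient ascent steps of size $1/4$ on $g$. Call the result $\hat\theta$, and set $\eta=\ell^{-8}$.
2. Compute $\hat u=A^T\hat\theta$ and $A\hat u_+$, and obtain $S$ from Algorithm 1.
3. If $\eta=\eta_f$, return $\hat\theta$ and $S$.
4. Set $\eta'=\max\{\eta_f,\ \eta\max\{\eta,1/n\}^{1/4}\}$.
5. Update $\hat\theta$ by $\lceil(2/\Lambda)\log(\eta/\eta')+C\rceil$ Chebyshev iterations for $M_S\theta=b$, using the interval in (R3). Set $\eta=\eta'$ and go to Step 2.

**Lemma 4.** Algorithm 2 uses $(2/\Lambda)\log(1/\eta_f)+O(\log\ell)$ iterations. W.o.p., its other work is $o(n^2)$, and its output satisfies $\|\hat\theta-\theta^*\|\le\eta_f$ and (10) with $\zeta=\eta_f\ell$.

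*Proof.* Let $A$ be regular. A gradient step from $\theta$ to $\theta^+$ satisfies the standard inequality
$$J^*-g(\theta^+)\le2\big(\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2\big).$$
Since $\|\theta^*\|\le1/\mu$, Lemma 2(b) gives linear convergence at a constant rate. So $A$ is admissible after Step 1.

Suppose that $A$ is admissible and that (10) holds after Step 2. Then $|F\setminus S|\le n/\ell^3$, so (R3) applies. By Lemma 2(c) and (11),
$$\|\theta^S-\theta^*\|\le C\eta\big(\sqrt{\eta\ell^3}+\ell^2/\sqrt n\big)=o(\eta').$$
For a spectrum in $[\alpha,\beta]$, $j$ Chebyshev iterations multiply the Euclidean error by at most $2q^j$, where $q=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. Here $q=\sqrt\rho+O(1/\ell)$ and $j=O(\ell)$, so $q^j\le C\rho^{j/2}$. Step 5 therefore gives $\|\hat\theta-\theta^*\|\le\eta'$, and $A$ is admissible in the next pass.

Until the target is reached, each pass multiplies $\log(1/\eta)$ by $5/4$ or increases it by $\ell/4$. So there are $O(\log\ell)$ passes, and the iteration counts telescope to the stated total. By Proposition 3, the failure probability is at most $(n+2)^{O(\log\ell)}e^{-c\ell^2}\le e^{-c\ell^2/2}$.

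The simulated matrices need not be formed. As in Lu (2021), each of their products can be generated on demand from (G3), by orthogonalizing against $O(\ell)$ stored vectors and drawing one Gaussian vector. A round of Algorithm 1 then costs $O(n\ell^2)$. By (10), a pass has $O(n/\ell^7)$ rounds, so the total is $o(n^2)$. ∎

*Proof of Theorem 1(ii).* We run Algorithm 2 and abort if the work bound of Lemma 4 is exceeded.

For (T1), take $\eta_f=1/(n\ell^3)$, so that $\zeta=1/(n\ell^2)$. By Lemma 1, with probability tending to one no index is $C\zeta$-small. Proposition 3 then gives $S=F$. This also settles (T2) when $a\ge3$, with zero duality gap.

For (T2) with $a<3$, take $\eta_f=\epsilon^{1/3}/\ell^3$. Since $1/n\le\epsilon^{1/3}$, (10) gives $y^S\ge0$ and $E(S)\le C\epsilon/\ell^2$. By Lemma 2(c), $J(y^S)-J^*\le J(y^S)-g(\theta^S)\le\epsilon$.

For (T3), take $\eta_f=\sqrt\epsilon/2$. Lemma 2(b) gives $J^*-g(\hat\theta)\le\epsilon/2$.

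In each case, Lemma 4 gives $\gamma\ell/\Lambda+O(\log\ell)$ iterations. ∎

## 5 Consequences for POASIM and ASBSM

Problem (1) is the problem of (FS) with identity Hessian and inequality constraints $-y\le0$. We keep the stopping tests of (FS), but let an arbitrary method supply polynomially many active sets and dual points to them. The tests may use all of $A$, and they tell the method only whether to stop. We also consider the *modified test*, which solves (2) and accepts when
$$y^S\ge0\quad\text{and}\quad J(y^S)-g(\theta^S)\le\epsilon .$$

**Corollary 1.** Under Assumption 2.1, the least number of iterations after which such a scheme can stop with probability tending to one is $\gamma\ell/\Lambda+O(\sqrt\ell)$, with $\gamma$ as follows.

| Stopping test | $\gamma$ |
|---|---|
| POASIM | $2$ |
| ASBSM | $\min\{a,2\}$ |
| Modified test | $\min\{2a/3,2\}$ |

No test that accepts only $\epsilon$ free sets has a smaller $\gamma$ than the modified test.

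*Proof.* Until termination every test reports failure, so the candidates form a list as in Theorem 1(i).

The KKT test accepts $F$. If it accepts $S$, then $y^S=y^*$, and hence $S=F$ because $u^S$ has no zero entry. This gives the first row.

Every other exit of ASBSM produces a feasible point within $\epsilon$ of the best supplied dual value. That value is then within $\epsilon$ of $J^*$. Maximizing over the multipliers of $y\ge0$ can only increase it, so one of the supplied points solves (T3), up to the sign convention for $\theta$. This gives the lower bound in the second row. For $a\ge2$ it is attained through (T1). For $a<2$, run Algorithm 2 with $\eta_f=\sqrt\epsilon/2$. Then $J^*-g(\hat\theta)\le\epsilon/2$, while (11) and Lemma 2(c) give $J(y^S)-J^*=o(\epsilon)$. So ASBSM accepts the feasible point $y^S$.

The third row and the last assertion are Theorem 1 for (T2). ∎

**Remark 1.** A step size that depends on $A$ and is supplied to $O(\log n)$ bits does not affect the lower bounds. It only selects one of polynomially many methods.

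**Remark 2.** The feasible set in (FS) is assumed compact. Adding the bounds $y_i\le1$ makes ours compact and preserves the results. Indeed, the proof of Lemma 1 shows that $\|u^*\|_\infty=o(1)$ w.o.p. Every feasible $\epsilon$-suboptimal point is within $\sqrt{2\epsilon}$ of $y^*$, so it satisfies the added bounds strictly. The new dual function is concave and equals $g$ for $\|\theta-\theta^*\|\le1/4$, so the lower bound in Lemma 2(b) persists.

**Remark 3.** In Table 3 of (FS), with $n=100$, ASBSM returns the exact optimizer in 899 of 1000 runs at relative tolerance $n^{-2}$, and in 68 runs at tolerance $n^{-1}$. This agrees qualitatively with the transition at $a=2$. Those experiments use a different distribution of $A$ and $b$, which our theorem does not cover.

## 6 Conclusion

For Gaussian minimum-norm programs with nonnegativity constraints and tolerance $\epsilon=n^{-a}$, we have determined the leading-order iteration cost of exact and suboptimal active set termination over all matrix-vector methods. The stopping rules of ASBSM can improve this cost over exact identification precisely when $a<2$. Certifying by the multiplier of the equality constrained problem saves a further third of the iterations in that range, and extends the improvement to $a<3$. No rule that returns the equality constrained solution does better. The results are asymptotic in $n$ and leave out the final linear solve. Whether they extend to sparse or non-Gaussian matrices remains open.

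## References

(FS) *On feasible solutions with guaranteed suboptimality for QP.* Manuscript.

Bolthausen E (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun Math Phys 325.

Braverman M, Hazan E, Simchowitz M, Woodworth B (2020) The gradient complexity of linear regression. COLT. arXiv:1911.02212.

Burke JV, Moré JJ (1988) On the identification of active constraints. SIAM J Numer Anal 25.

Celentano M, Montanari A, Wu Y (2020) The estimation error of general first order methods. COLT.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol 1.

Deift P, Trogdon T (2021) The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. Quart Appl Math 79. arXiv:1901.09007.

Dereziński M, Epperly EN, Meyer RA (2026) The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

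Díaz M, Izquierdo Lehmann P, Lu H, Yang J (2026) Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

Hintermüller M, Ito K, Kunisch K (2002) The primal-dual active set strategy as a semismooth Newton method. SIAM J Optim 13.

Lu YM (2021) Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.

Nutini J, Schmidt M, Hare W (2019) "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? Optim Lett 13. arXiv:1712.03577.

Pedregosa F, Scieur D (2020) Average-case acceleration through spectral density estimation. ICML.

Simchowitz M (2018) On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.

Wendel JG (1962) A problem in geometric probability. Math Scand 11.
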